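# Tunneling in Particle-Optimization Sampling and the Noise Threshold for Metastability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein variational gradient descent (SVGD) is widely believed to stay in the mode where it starts. Stochastic particle-optimization sampling (SPOS) adds Langevin noise in order to get out. We show that these roles can be reversed. Consider a posterior proportional to $e^{-Nu}$, with every particle started within $1/N$ of a spurious local minimum of $u$. Langevin dynamics needs time exponential in $N$ to leave. We prove that SVGD and low-noise SPOS, with a fixed RBF kernel, polynomially many particles and an explicit heavy-tailed initial jitter, carry almost all particles over the barrier. They reach any fixed 1-Wasserstein accuracy in time $O(N\log N)$. The result covers all nondegenerate one-dimensional double wells, and axial and radial landscapes in every dimension. We also locate, for general potentials, the noise level that restores metastability. If the Langevin part has weight at least a large multiple of $1/N$, the first escape costs exponential work for every number of particles. If its weight is at most a small multiple of $1/N$, then $O(N)$ particles can explore any bounded region in time $O(N)$.

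## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) (Welling and Teh, 2011) and SVGD (Liu and Wang, 2016) are two standard scalable Bayesian samplers. Building on Chen et al. (2018), Zhang et al. (2020) combined them into SPOS. Their motivating example was multimodal: particles placed in one mode stayed there under SVGD and spread out under SPOS. They closed by asking for a theory of convergence to the global optimum of a nonconvex energy.

Convergence theory has since advanced for both SVGD (Shi and Mackey, 2023; Banerjee et al., 2025) and SPOS (Priser et al., 2024; Banerjee and Kim, 2026). It does not say whether the interaction helps particles cross an energy barrier. Bounds in kernel Stein discrepancy cannot detect a missing mode (Wenliang and Kanagawa, 2020). Bounds based on a log-Sobolev inequality decay at the Langevin rate, which is exponentially small in the barrier height.

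**Our contributions.** We study the target $\pi_N\propto e^{-Nu}$ for large $N$, and write $\beta^{-1}$ for the weight of the Langevin part of SPOS.

*i)* For $\beta\le cN$, SPOS obeys an Arrhenius lower bound uniformly in the number of particles (Theorem 1).

*ii)* For $\beta\ge CN$ this bound fails for every potential (Theorem 2). The threshold for the first escape is therefore $\beta\asymp N$.

*iii)* Our main result (Theorem 5) concerns the whole cloud. Started inside a spurious well, the discrete-time, finite-particle algorithm approximates $\pi_N$ at a cost polynomial in $N$. It uses no tempering, no reweighting and no target-adapted kernel. To our knowledge, this is the first proof that the RBF Stein interaction can cross barriers exponentially faster than Langevin dynamics.

Proofs are in Appendices A–D. Appendix E compares the results with related work.

## 2 Preliminaries

**Notation.** Put $\varepsilon=1/N$. The kernel is $K(x)=\exp(-|x|^2/\eta^2)$, and $\eta$ does not depend on $N$. The empirical measure of the $M$ particles is $\mu$, and $W_1$ is the 1-Wasserstein distance. Our time $t$ is $N$ times the time $\tau$ of Zhang et al. (2020), so that gradient descent on $u$ has unit speed.

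### 2.1 Langevin dynamics

SGLD discretizes $d\theta=-\nabla u(\theta)dt+\sqrt{2\varepsilon}\,dB$. By the Arrhenius law, this diffusion takes time $e^{(\Delta+o(1))N}$ to leave a well of depth $\Delta$ (Freidlin and Wentzell, 2012).

### 2.2 Stein variational gradient descent

The Stein velocity of a probability measure $\mu$ is
$$v_\mu(x)=-\int\big[K(x-y)\nabla u(y)+\varepsilon\nabla K(x-y)\big]\mu(dy).\tag{1}$$
The mean-field flow is given by $\partial_t\Phi_t=v_{\nu_t}\circ\Phi_t$, $\Phi_0=\mathrm{id}$ and $\nu_t=(\Phi_t)_\#\nu_0$. For Lipschitz $\nabla u$ and compactly supported $\nu_0$, Picard iteration gives a unique global solution.

### 2.3 Stochastic particle-optimization sampling

SPOS is the system
$$d\theta^{(i)}_t=\big[v_{\mu_t}(\theta^{(i)}_t)-\beta^{-1}\nabla u(\theta^{(i)}_t)\big]dt+\sqrt{2\varepsilon/\beta}\,dB^{(i)}_t,\qquad i=1,\dots,M,\tag{2}$$
with independent Brownian motions. The algorithm is its Euler scheme
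$$\theta^{(i)}_{k+1}=\theta^{(i)}_k+h\big[v_{\mu_k}(\theta^{(i)}_k)-\beta^{-1}\nabla u(\theta^{(i)}_k)\big]+\sqrt{2\varepsilon h/\beta}\,\xi^{(i)}_k,\qquad \xi_k^{(i)}\sim\mathcal N(0,I).\tag{3}$$
Setting $\beta=\infty$ gives SVGD. The $\nabla K$ term in (1) has the repulsive sign, as in equations (4)–(5) of Zhang et al. (2020) and in the later literature. Their equations (6)–(9) print the opposite sign.

## 3 The Noise Threshold for Metastability

Throughout, the origin is a nondegenerate local minimum.

**Assumption 1.** $u\in C^3(\mathbb R^d)$ has bounded second and third derivatives, $u(0)=0$, $\nabla u(0)=0$, and $H=\nabla^2u(0)$ is positive definite.

We call an initial configuration *$(r,C_0)$-cold* if $\max_i|\theta_0^{(i)}|\le r$ and $\frac1M\sum_i|\theta_0^{(i)}|^2\le C_0/N$.

### 3.1 A pitfall of SPOS

**Theorem 1.** *Under Assumption 1, let $\Delta>0$ be such that the component $\mathcal D$ of $\{u\le\Delta\}$ containing $0$ is compact and contains no other critical point. Fix $\eta,C_0,\gamma>0$. There are $r,c_0,N_0>0$ with the following property. For all $N\ge N_0$, all $M\ge1$, all $1\le\beta\le c_0N$ and every $(r,C_0)$-cold start, the system (2) satisfies*
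$$\mathbb P(\text{some particle leaves }\mathcal D\text{ by time }t)\le M(1+t)\,e^{-(\Delta-\gamma)N}\qquad\text{for all }t\ge0.$$

Thus the work $Mt$ needed for a single escape is exponential, as it is for independent Langevin chains.

### 3.2 Reducing the noise to remove the pitfall

**Theorem 2.** *Under Assumption 1, fix $\eta,r,C_0,R,\gamma>0$. There is $C$ such that, whenever $N\ge C$, $M\ge CN$ and $CN\le\beta\le\infty$, some $(r,C_0)$-cold start has the following property. With probability at least $1-\gamma$, every point of the ball $\{|x|\le R\}$ lies within $\gamma$ of a point visited by a particle of (2) before time $CN$.*

**Remark 1.** The start does not depend on $u$. A bounded number of particles lie on a small sphere, and the rest sit at the origin. The collapsed bulk pushes the outliers outward at speed of order $1/N$. An outlier feels its own gradient only with weight $\beta^{-1}+M^{-1}$. Comparing the two effects gives the threshold. So the particles in Theorem 1 are held by the drift that comes with the noise.

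## 4 Non-Asymptotic Convergence Analysis

Theorem 2 moves a vanishing fraction of the particles. To approximate the target, almost all of them must cross.

**Assumption 2.** The potential $u$ grows at least linearly at infinity, and one of the following holds.

- *Axial case.* There is a unit vector $e$ with $\nabla u(ze)\in\mathbb Re$ for all $z\in\mathbb R$, and the only global minimizer is $z_*e$ with $z_*>0$. Put $\psi(z)=u(ze)$.
- *Radial case.* $u(x)=\psi(|x|^2)$ with $\psi\in C^2([0,\infty))$, and the global minimizers form the sphere $|x|^2=z_*>0$.

In both cases $\psi''(z_*)>0$, $\psi'>0$ on $(z_*,\infty)$, and $\liminf_{z\to\infty}\psi'(z)>0$.

Three comments are in order. *i)* The assumption gives $\psi(z_*)<0$. It does not restrict the number or the height of the barriers between $0$ and $z_*$. *ii)* For $d=1$, the condition $\nabla u(ze)\in\mathbb Re$ is automatic. *iii)* In any dimension, the axial case includes $\pi_N\propto f^N$, where $f$ is an unequally weighted mixture of two well-separated Gaussians with identity covariance.

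### 4.1 Basic setup and extra notation

Let $V$ be uniform on $(0,1)$. The initial law $\nu_0$ is the law of
$$\theta_0=\frac1N\min\Big\{1,\Big(\frac{\kappa}{NV}\Big)^{q}\Big\}\,\sigma.\tag{4}$$
Here $\sigma=e$ in the axial case. In the radial case $\sigma$ is uniform on the unit sphere and independent of $V$. This is a Pareto jitter clipped at radius $1/N$, and every sample from it is a cold start for large $N$.

Let $\pi_\infty$ be the uniform law on the global minimizers. With $k=\lfloor t_*/h\rfloor$, we use the decomposition
$$W_1(\mu_k,\pi_N)\le W_1(\mu_k,\nu_{t_*})+W_1(\nu_{t_*},\pi_\infty)+W_1(\pi_\infty,\pi_N).\tag{5}$$
The last term tends to zero by Laplace's principle and, in the radial case, rotation invariance. Define
$$\Omega(t)=\varepsilon+\int|y|\,\nu_t(dy).$$

### 4.2 Bounds for the mean-field flow

**Theorem 3.** *Under Assumptions 1 and 2, there is $\kappa_0=\kappa_0(u)>0$ with the following property. For $\gamma\in(0,1)$ and $\kappa\in(0,\kappa_0]$ there is $q_0$ such that, if $q\ge q_0$, $\eta\ge8q^3$ and $N\ge\eta^2$, the flow started from (4) has a time $t_*$ with*
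$$W_1(\nu_{t_*},\pi_\infty)\le\gamma.$$
*Moreover, for some $C_1$ independent of $N$,*
$$\operatorname{supp}\nu_t\subset\{|x|\le C_1\}\ \text{ for }t\le t_*,\qquad\int_0^{t_*}\Omega(t)\,dt\le C_1\log N.\tag{6}$$
*In particular, $t_*\le C_1N\log N$.*

**Remark 2.** The mechanism is a siphon. Repulsion first dilates the cloud until its light outer edge reaches the deep well. The heavy tail is then a thin stream joining the two wells. A wide kernel moves this stream as a whole, so its descending part pulls its ascending part. The net force is proportional to $-\int_0^{z_*}\psi'=-\psi(z_*)>0$, in which the barriers cancel. The stream thickens as mass arrives, which makes the transfer self-sustaining.

### 4.3 Bounds with particles and a numerical solution

A direct Gronwall estimate over time $N\log N$ would require exponentially many particles. Condition (6) avoids this.

**Theorem 4.** *Under Assumption 1, fix $\eta$ and $C_1$. There are $A,N_0$ such that the following holds for $N\ge N_0$. Let $(\nu_t)$ be any mean-field trajectory satisfying (6). Run (3) from i.i.d. samples of $\nu_0$, with*
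$$N^A\le M\le e^N,\qquad N^A\le\beta\le\infty,\qquad h\le N^{-A}.\tag{7}$$
*Then $W_1(\mu_{\lfloor t_*/h\rfloor},\nu_{t_*})\le3/N$ with probability at least $1-1/N$.*

**The overall bound.** Inserting Theorem 3, with accuracy $\gamma/2$, and Theorem 4 into (5) gives the main result.

**Theorem 5 (Tunneling).** *Under Assumptions 1 and 2, fix $\gamma\in(0,1)$, any $\kappa\in(0,\kappa_0]$, any sufficiently large $q$, and any bandwidth $\eta\ge8q^3$. There are $A,C,N_0$ such that the following holds for $N\ge N_0$. Run (3) from i.i.d. samples of (4), with parameters satisfying (7). Then at a deterministic iteration $k\le CN\log N/h$,*
$$\mathbb P\big(W_1(\mu_k,\pi_N)\le\gamma\big)\ge1-1/N.$$
*With $M=\lceil N^A\rceil$ and $h=N^{-A}$, the total cost is polynomial in $N$.*

**Remark 3.** *i)* With the same kernel and the same initial particles, Theorem 1 shows that (2) with $1\le\beta\le c_0N$ needs exponential work to move even one particle out of the well.

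*ii)* Theorems 4 and 5 also hold with unbiased minibatch gradients of any batch size, provided the estimates of $\nabla u$ are bounded on bounded sets, uniformly in $N$. See Appendix D.

*iii)* The exponent $A$ depends on $u,d,\gamma,\kappa,q,\eta$, and we do not claim that it is small. In the axial case the jitter uses the direction $e$, which for $d=1$ is one bit. In the radial case it is isotropic.

## 5 Conclusion

The Arrhenius law is not a general constraint on Stein-type samplers. The interaction alone can empty a spurious well in polynomial time, and adding Langevin dynamics can prevent this. We have not proved mass transfer for Gaussian initializations, for general landscapes in $d\ge2$, or for $\beta$ between $CN$ and $N^A$. Our results also say nothing about the relative weights of modes of nearly equal depth.

## A Proof of Theorem 1

Auxiliary notation is local to each appendix. We begin with three tools. The first is the standard exponential estimate.

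**Lemma 6.** *Let $Y$ be an Itô process with drift $\mathsf a$ and quadratic variation rate $\mathsf q$. Let $\lambda>0$, $C'\ge0$ and $Y_0\le y_0$. Suppose that, up to a stopping time $\mathsf T$, the quantity $\lambda\mathsf a+\lambda^2\mathsf q/2$ is at most $C'$, and is at most $0$ when $Y\ge y_0$. Then*
$$\mathbb P\Big(\sup_{s\le t\wedge\mathsf T}Y_s\ge y\Big)\le(1+C't)e^{-\lambda(y-y_0)}.$$

*Proof.* By Itô's formula, the drift of $e^{\lambda Y}$ is at most $C'e^{\lambda y_0}$. Apply optional stopping and Markov's inequality. ∎

Second, write $b=\beta^{-1}$ and $\bar\theta=\int y\,d\mu$. By Assumption 1, the function $K(x-y)\nabla u(y)-K(x)Hy$ and its $x$-gradient are $O(|y|^2)$, uniformly in $x$. Hence
$$v_\mu=-K(\cdot)H\bar\theta-\varepsilon\nabla K+O\Big(\int(|y|^2+\varepsilon|y|)\,d\mu\Big)\quad\text{in }C^1(\mathbb R^d).\tag{8}$$

Third, let $X$ solve $dX=-(1+b)HX\,dt+\sqrt{2b\varepsilon}\,M^{-1}\sum_i dB^{(i)}$ with $X_0=0$. Lemma 6, with $Y=|X|^2$ and $\lambda=\lambda_{\min}(H)M/(4b\varepsilon)$, gives
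$$\mathbb P\Big(\sup_{s\le t}|X_s|\ge x\Big)\le C(1+t)\exp\big(-cx^2M/(b\varepsilon)\big).\tag{9}$$

We now prove the theorem. We may take $\gamma<\min\{1,\Delta\}/4$. It suffices to obtain the exponent $\Delta-C\gamma$, with $C$ independent of $\gamma$, and a prefactor polynomial in $N$.

Let $\mathsf T$ be the first time that $u(\theta^{(i)})=\Delta$ for some $i$. For small $r$, all particles lie in $\mathcal D$ until $\mathsf T$. On $\mathcal D$ we have $u\asymp|x|^2\asymp|\nabla u|^2$, because $0$ is the only critical point there and is nondegenerate. Put $\lambda=(1-\gamma)N$.

**Step 1: total energy.** Let $S=\sum_iu(\theta^{(i)})$ and $G_i=\nabla u(\theta^{(i)})$. Since $K$ is positive definite and $\nabla K$ is odd,
$$\sum_iG_i\cdot v_\mu(\theta^{(i)})\le-\frac{\varepsilon}{2M}\sum_{i,j}(G_i-G_j)\cdot\nabla K(\theta^{(i)}-\theta^{(j)})\le C\varepsilon S.$$
For $Y=S$ we have $\mathsf q=2b\varepsilon\sum_i|G_i|^2$. Since $\varepsilon\le c_0b$, taking $c_0$ small gives
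$$\mathsf a+\lambda\mathsf q/2\le-\gamma b\sum_i|G_i|^2+C\varepsilon S+Cb\varepsilon M\le b(-c\gamma S+C\varepsilon M).$$
Lemma 6 applies with $y_0=C_2\varepsilon M$, where $C_2$ may depend on $\gamma$ and $C_0$ but not on $c_0$. Thus
$$\mathbb P\Big(\sup_{s\le t\wedge\mathsf T}S_s\ge y\Big)\le(1+CMt)\,e^{C_2M-(1-\gamma)Ny}.\tag{10}$$
If $M\le\gamma N/C_2$, the choice $y=\Delta$ proves the theorem.

**Step 2: the velocity is small.** Suppose $M>\gamma N/C_2$. Let $\delta>0$ be a small constant, fixed in Step 3, and let $c_0\le\delta$. Stop also when $S$ reaches $\delta bM$ or $|X|$ reaches $\delta b$. We have $bN\ge1/c_0$. By (9) and (10), if $c_0$ is small enough, one of these two stops occurs by time $t\wedge\mathsf T$ with probability at most $CM(1+t)e^{-\Delta N}$.

Before the stops, (8) gives $v_\mu=-K(\cdot)H\bar\theta+O(\delta b)$. Averaging (2) over $i$, the drift of $\bar\theta$ is $-(1+b)H\bar\theta+O(\delta b)$. Hence $|\bar\theta_t-X_t|\le e^{-ct}|\bar\theta_0|+C\delta b$, and
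$$\|v_{\mu_t}\|_\infty\le C\delta b+C\sqrt\varepsilon\,e^{-ct}.$$

**Step 3: one particle.** Let $Y=u(\theta^{(i)})-C''\sqrt\varepsilon(1-e^{-ct})$, with $C''$ large enough to cancel the last term above. Then
$$\mathsf a+\lambda\mathsf q/2\le b\big(-\gamma|G_i|^2+C\delta|G_i|+C\varepsilon\big).$$
If $Y\ge\gamma$, then $|G_i|^2\ge c\gamma$, so the right side is negative for small $\delta$ and large $N$. Choose $r$ so that $Y_0\le\gamma$. If particle $i$ reaches the level $\Delta$, then $Y\ge\Delta-\gamma$. By Lemma 6, this happens before the stops and by time $t$ with probability at most $(1+CNt)e^{-(1-\gamma)(\Delta-2\gamma)N}$. Summing over $i$ completes the proof. ∎

## B Proof of Theorem 2

We may assume $r\le\gamma/2$. Choose unit vectors $e_1,\dots,e_J$ forming a $\gamma/(2R)$-net of the sphere. Start particle $j\le J$ at $re_j$, and all others at $0$. The equation $x'=-\nabla K(x)$ moves points outward along rays. It carries radius $r$ beyond radius $R$ in a finite time $s_0$.

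Let $\iota>0$ be small, and suppose $N\ge1/\iota$ and $M,\beta\ge N/\iota$. The start is cold for small $\iota$. The constants below do not depend on $\iota$.

Put $\Gamma=\int|y-\bar\theta|^2d\mu$. Stop at time $s_0N$, or earlier if $|\bar\theta|=\varepsilon$ or $\Gamma=\sqrt\iota\,\varepsilon$. Until then, (8) gives
$$v_\mu=-K(\cdot)H\bar\theta-\varepsilon\nabla K+O(\sqrt\iota\,\varepsilon)\quad\text{in }C^1.$$
The drift in (2) is therefore $C\varepsilon$-Lipschitz in the particle position. It follows that $e^{-C\varepsilon t}\Gamma_t-2db\varepsilon t$ is a local supermartingale. Both $\Gamma_0$ and $b$ are $O(\iota\varepsilon)$, so $\Gamma$ causes the stop with probability $O(\sqrt\iota)$.

The drift of $\bar\theta$ is $-(1+b)H\bar\theta+O(\sqrt\iota\,\varepsilon)$, and $\bar\theta_0=O(\iota\varepsilon)$. By (9), $|X|\le\sqrt\iota\,\varepsilon$ up to time $s_0N$, except with probability $CNe^{-cN/\iota}$. (If $b=0$, then $X=0$.) So, with probability tending to one as $\iota\to0$, no early stop occurs and $|\bar\theta|\le C\sqrt\iota\,\varepsilon$ throughout.

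On this event, in the time $s=\varepsilon t$, each of the first $J$ particles satisfies
$$d\theta=\big[-\nabla K(\theta)+O(\sqrt\iota(1+|\theta|))\big]ds+\sqrt{2b}\,d\tilde B,\qquad b\le\iota^2,$$
with $\tilde B$ a Brownian motion. By Gronwall's lemma, these $J$ paths converge to their rays uniformly on $[0,s_0]$, in probability, as $\iota\to0$. Fix $\iota$ so that all errors are at most $\gamma/2$ with probability at least $1-\gamma$. ∎

## C Proof of Theorem 3

### C.1 Reduction to one variable

Put $\alpha=\eta^{-2}$. By uniqueness, the flow preserves the line $\mathbb Re$ in the axial case, and commutes with orthogonal maps in the radial case. We treat both cases together, using the following conventions.

- *Axial case.* Write $\Phi_t(0)=Le$ and $\ell=\dot L$. The point $(L+z)e$ has coordinate $z$. Set $j=2$, $\chi=1$, $p=1/q$.
- *Radial case.* The point $x$ has coordinate $z=|x|^2$. Set $L=\ell=0$, $j=1$, $\chi=d/2$, $p=1/(2q)$.

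The particle with label $V$ starts at $z=Z(0)\min\{1,(\kappa\varepsilon/V)^{1/p}\}$, where $Z(0)\in\{\varepsilon,\varepsilon^2\}$. Trajectories do not cross. So $\nu_t$, viewed as the law of $z$, lives on an interval $(0,Z]$ with $Z=Z(t)$. Its only atom has mass $\kappa\varepsilon$ and sits at the edge $Z$.

**Lemma 7.** *Along the flow, $\dot z=ze^{-\alpha z^j}g(z)$, where*
$$g(z)=\sum_{n\ge0}a_n\hat f_nz^n-\ell\,\frac{e^{\alpha z^2}-1}{z},$$
$$\hat f_n=\int e^{-\alpha z^j}\big[-z^{n+1}\psi'(L+z)+\varepsilon(n+\chi-j\alpha z^j)z^n\big]d\nu_t.$$
*In the radial case, $a_n=4(2\alpha)^{2n+1}\mathbb E[\sigma_1^{2n+2}]/(2n+1)!$. In the axial case, $a_n=(2\alpha)^{n+1}/(n+1)!$ and*
$$\ell=-\int e^{-\alpha z^2}\big[\psi'(L+z)+2\alpha\varepsilon z\big]d\nu_t.\tag{11}$$

*Proof.* In the axial case, insert
$$e^{-\alpha(z-z')^2}=e^{-\alpha z^2}e^{-\alpha z'^2}\sum_n\frac{(2\alpha zz')^n}{n!}$$
into (1). The value at $z=0$ is (11), and subtracting it gives $\dot z$.

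In the radial case, let $\mathcal S\phi=-\phi\cdot\nabla u+\varepsilon\operatorname{div}\phi$. Then $\dot z=2x\cdot v_{\nu_t}(x)=2\int\mathcal S[K(x-\cdot)x]\,d\nu_t$. By symmetry, we may average the vector field $K(x-\cdot)x$ over the sphere $|x|^2=z$. Expanding the exponential, this average equals
$$\tfrac14\sum_na_nz^{n+1}e^{-\alpha z}\phi_n,\qquad\phi_n(y)=y|y|^{2n}e^{-\alpha|y|^2}.$$
Direct differentiation gives $\int\mathcal S\phi_n\,d\nu_t=2\hat f_n$. ∎

In both cases $a_0\asymp\alpha$ and $a_{n+1}\le2\alpha a_n$. In the axial case $a_1=\alpha a_0=2\alpha^2$. Let $f_n$ denote $\hat f_n$ with $\alpha$ replaced by $0$ in the integrand.

### C.2 A coordinate in which the flow is almost a translation

Define
$$w(z)=z\exp\int_0^z\frac{e^{\alpha s^j}-1}{s}\,ds,\qquad\bar w=w(Z),\qquad\zeta=\log\frac{w}{\bar w-w}.$$
Then $\dot w=wg$. Writing $\tilde g(w)=g(z(w))$, we obtain
$$\dot\zeta=-\bar w\int_0^1\tilde g'\big(w+s(\bar w-w)\big)\,ds.\tag{12}$$

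Let $Q(\zeta)$ be the mass beyond $\zeta$, including the atom. Let $\rho=-Q'$ be the density in the variable $\zeta$. A particle with label $V\in(\kappa\varepsilon,1)$ always has $Q=V$. Put
$$m=Q(0)\ge\kappa\varepsilon,\qquad\omega=m+\varepsilon.$$
Thus $m$ is the mass in the outer half of the cloud.

At time $0$, the density at label $V$ is $pV(1-w/\bar w)e^{-\alpha z^j}$. Also $w/\bar w\le z/Z=(\kappa\varepsilon/V)^{1/p}$, which gives $m(0)\le2^p\kappa\varepsilon$. At time $t$, the density at label $V$ is its initial value divided by the Jacobian $J=\partial\zeta_t/\partial\zeta_0$.

### C.3 Constants and bootstrap

Let $R_*$ be the norm of the global minimizers, and put $\gamma_0=\gamma/(2+2R_*)$. Choose $c_1>0$ and $0<\delta_0<\min\{1,z_*/2\}$ so that:

- $\psi''\ge c_1$ on $[z_*-2\delta_0,z_*+2\delta_0]$, and in the axial case also on $[-\delta_0,\delta_0]$;
- $\psi'(z)\ge c_1\min\{z-z_*,1\}$ for $z\ge z_*$.

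Choose $\kappa_0\le1$ with $3\kappa_0z_*\max_{|z|\le z_*+1}|\psi'(z)|\le\chi/2$, the maximum being over the domain of $\psi$. Set
$$\Lambda=\frac{8\chi}{c_1\gamma_0\min\{z_*,1\}},\qquad Z_+=z_*+2+\frac\Lambda\kappa,\qquad\delta=p^{2/3},\qquad\vartheta=\delta m+\varepsilon.$$
From now on, $C$, $c$ and $O(\cdot)$ depend only on $u,d,\gamma,\kappa$, and $p$ is small in terms of these. The hypotheses of the theorem give
$$\varepsilon\le\alpha\le p^6.$$

Let $[0,t_*)$ be the maximal interval on which
$$m<1-\gamma_0,\quad Z<Z_+,\quad|L|<\delta_0,\quad|\ell|<\sqrt\alpha\,\omega,\quad\sup_V|\log J|<p.\tag{13}$$
These conditions hold at $t=0$. For the fourth, (11) and (15) below give $|\ell(0)|\le C\int z\,d\nu_0\le C\varepsilon m(0)$. We will show that the last four conditions hold with a margin and that $t_*<\infty$. It then follows that $m(t_*)=1-\gamma_0$. All estimates below are on $[0,t_*)$.

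**Step 1: the cloud is close to two atoms.** The bound on $J$ gives
$$\rho\le2pQ\ \text{ everywhere},\qquad\rho=pQ\,(1+O(p))\ \text{ where }2\kappa\varepsilon\le Q<1.\tag{14}$$
In particular, $e^{-2p|\zeta|}\le Q(\zeta)/m\le e^{2p|\zeta|}$. We also have $z\le CZe^{\zeta}$ and $Z-z\le CZe^{-\zeta}$. Splitting the integral at $\zeta=0$, every Lipschitz $\phi$ satisfies
$$\int\phi\,d\nu_t=(1-m)\phi(0)+m\phi(Z)+O\big(pmZ\operatorname{Lip}\phi\big).\tag{15}$$
The same bounds give $\int\sqrt z\,d\nu_t\le Cm$.

Consequently, $|\hat f_n|\le C(n+1)Z_+^n\omega$ for all $n$, and $\hat f_n=f_n+O(\alpha\omega)$ for $n=0,1$. Moreover,
$$f_0=\varepsilon\chi-mZ\psi'(L+Z)+O(pm).\tag{16}$$
In the axial case, (11), (13) and (15) give the force balance
$$(1-m)\psi'(L)+m\psi'(L+Z)=O(p\omega).\tag{17}$$

**Step 2: equations of motion.** On $[0,Z_+]$ we have $w(z)-z=O(\alpha)$ in $C^2$. In both cases $\alpha^2|\ell|\le\sqrt\alpha\,a_1\omega$. Lemma 7 therefore yields
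$$\tilde g(w)=a_0\hat f_0+(a_1f_1-\alpha\ell)\,w+O(\sqrt\alpha\,a_1\omega)\quad\text{in }C^2.$$
Evaluating at the edge gives
$$\dot{\bar w}=a_0\bar w\big(f_0+O(\sqrt\alpha\,\omega)\big),\qquad\dot Z=a_0Ze^{-\alpha Z^j}\big(f_0+O(\sqrt\alpha\,\omega)\big).\tag{18}$$
By (12) and the bound $\partial w/\partial\zeta\le\bar we^{-|\zeta|}$,
$$\dot\zeta=-\bar w(a_1f_1-\alpha\ell)+O(Z\sqrt\alpha\,a_1\omega),\tag{19}$$
$$\Big|\frac d{dt}\log J\Big|=|\partial_\zeta\dot\zeta|\le CZ\sqrt\alpha\,a_1\omega\,e^{-|\zeta|}.\tag{20}$$
Since $\dot m=\rho\dot\zeta$ evaluated at $\zeta=0$, we also have the cruder bounds
$$|\dot\zeta|\le C\alpha^{3/2}Z\omega,\qquad|\dot m|\le C\alpha^{3/2}Z\omega m.\tag{21}$$

**Step 3: repulsion launches the edge.** Let $t_1$ be the first time that $Z=z_*-\delta$, or $t_*$ if there is no such time. Suppose $t<t_1$ and $m\le3\kappa\varepsilon$. By (16) and the choice of $\kappa_0$, we have $f_0\ge\varepsilon\chi/4$. Hence (18) gives $\dot Z\ge c\alpha\varepsilon Z$.

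By (21), $|d\log m/dZ|\le C\sqrt\alpha$. So $m\le2^pe^{C\sqrt\alpha}\kappa\varepsilon\le2\kappa\varepsilon$, and the condition $m\le3\kappa\varepsilon$ persists up to $t_1$. Integrating $\dot Z\ge c\alpha\varepsilon Z$ then gives
$$\int_0^{t_1}\omega\,dt\le C\alpha^{-1}\log N,\qquad\int_0^{t_1}Z\omega\,dt\le C\alpha^{-1}.\tag{22}$$
By (20)–(22), both $\zeta$ and $\log J$ change by $O(\sqrt\alpha)$ on $[0,t_1]$, for every label.

**Step 4: the edge stays in the deep well.** We claim that for $t\ge t_1$,
$$z_*-\delta\le Z\le z_*+\delta+\Lambda\varepsilon/m.\tag{23}$$

*Lower bound.* Suppose $Z=z_*-\delta$. If $L\le\delta/2$, then $\psi'(L+Z)\le-c_1\delta/2$. If $L>\delta/2$, then (17) gives $m\psi'(L+Z)\le-c_1\gamma_0\delta/2+Cp$. Since $p\ll\delta$, in either case $m\psi'(L+Z)\le-c\delta m$. So $f_0\ge c\delta\omega$ by (16), and $\dot Z>0$ by (18).

*Upper bound.* Suppose $m(Z-z_*-\delta)=\Lambda\varepsilon$, and put $x=\min\{Z-z_*,1\}\ge\delta$. If $L\ge-x/2$, then $\psi'(L+Z)\ge c_1x/2$. If $L<-x/2$, then (17) gives $m\psi'(L+Z)\ge c_1\gamma_0x/2-Cp$. In either case $m\psi'(L+Z)\ge c_1\gamma_0mx/4$. Since $Zx\ge\min\{z_*,1\}(Z-z_*)$,
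$$mZ\psi'(L+Z)\ge\frac{2\chi}\Lambda\,m(Z-z_*)=\frac{2\chi}\Lambda\,\delta m+2\chi\varepsilon.$$
So $f_0\le-c\delta\omega$. By (18) and (21),
$$\frac d{dt}\big[m(Z-z_*-\delta)\big]\le m\omega\,(-c\alpha\delta+C\alpha^{3/2})<0.$$
This proves (23). Since $m\ge\kappa\varepsilon$, it follows that $Z\le Z_+-1$.

**Step 5: the source stays near the origin.** Steps 3 and 4 give $m|Z-z_*|\le C\vartheta$ at all times. In the axial case, (17) then reads
$$(1-m)\psi'(L)+m\psi'(z_*+L)=O(\vartheta).$$
The left side has modulus at least $c_1|L|$. Together with (16), we obtain in both cases
$$|L|\le C\vartheta,\qquad|f_0|\le C\vartheta.\tag{24}$$
In particular, $|L|\le\delta_0/2$. Combining Step 3, (23) and (24),
$$m\ge\varepsilon/\sqrt p\quad\Longrightarrow\quad|L|+|Z-z_*|\le C\sqrt p.\tag{25}$$

It remains to improve the bound on $\ell$ in the axial case. Differentiate (11) along the flow and use $|\dot z|\le C\alpha\omega$:
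$$\dot\ell=-\ell\int e^{-\alpha z^2}\psi''(L+z)\,d\nu_t+O(\alpha\omega).$$
By (15), the integral equals $(1-m)\psi''(L)+me^{-\alpha Z^2}\psi''(L+Z)+O(p)$. The middle term is positive when (25) applies, and is $O(\varepsilon/\sqrt p)$ otherwise. So the integral is at least $c_1\gamma_0/2$. By (21), $|\dot\omega|\le C\alpha^{3/2}\omega$. Therefore $|\ell|/\omega\le C\alpha\le\sqrt\alpha/2$.

**Step 6: the siphon pulls forward.** Define
$$P=Zf_0-f_1=I+\varepsilon\chi Z+O(\varepsilon m),\qquad I=-\int z(Z-z)\psi'(L+z)\,d\nu_t.$$
We claim that for $t\ge t_1$,
$$P\ge c(pm+\varepsilon).\tag{26}$$
If $m\le\varepsilon/\sqrt p$, then (15) gives $|I|\le Cpm\le C\sqrt p\,\varepsilon$, and (26) follows from $Z\ge z_*/2$.

Now let $m\ge\varepsilon/\sqrt p$. On the window $|\zeta|\le p^{-1/2}$ we have $Q=m(1+O(\sqrt p))\in[2\kappa\varepsilon,1)$. By (14), $\rho=pm(1+O(\sqrt p))$ there. The complement of the window contributes $O(p^{3/2}m)$ to $I$, and its length in the variable $z$ is $O(\sqrt p)$. Finally,
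$$z(Z-z)\,d\zeta=Z\,(1+O(\alpha))\,dz.$$
Therefore
$$I=-Zpm\Big(\int_0^Z\psi'(L+z)\,dz+O(\sqrt p)\Big)=Zpm\big(-\psi(z_*)+O(\sqrt p)\big),$$
where the last equality uses (25). Since $\psi(z_*)<0$ and $\varepsilon\ll p$, this proves (26).

**Step 7: every particle advances, with bounded distortion.** Put
$$S=\frac{a_1}{2a_0}\bar w^2-\alpha\bar wL,\qquad\text{so that }|S|\le1.$$
Substitute $-f_1=P-Zf_0$ in (19). Using (18) and $\bar w-Z=O(\alpha)$, we find
$$\frac d{dt}(\zeta+S)=a_1\bar wP-\alpha L\dot{\bar w}+O(\sqrt\alpha\,a_1\omega).$$
The middle term vanishes in the radial case. In the axial case, (18) and (24) bound it by $Ca_1\vartheta^2\le Ca_1(p^{4/3}m+\varepsilon^2)$. By (26), every label $V>\kappa\varepsilon$ therefore satisfies
$$\frac d{dt}(\zeta+S)\ge c\,p\,a_1\omega\qquad(t\ge t_1).\tag{27}$$
So $\zeta+S$ is increasing and can serve as the variable of integration in (20). With Step 3, this gives
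$$|\log J|\le C\sqrt\alpha+\frac{C\sqrt\alpha}p\int_{\mathbb R}e^{-|s|}\,ds\le Cp^2\le p/2.$$
This bound does not depend on the elapsed time, because each particle crosses the region $|\zeta|=O(1)$ only once. The last four conditions in (13) now all hold with a margin.

**Step 8: conclusion.** Before $t_*$, the label $V=1-\gamma_0$ has $\zeta<0$. Initially it has $\zeta\ge-p^{-1}\log(N/\kappa)-1$. By Step 3 and (27),
$$c\,p\,a_1\int_{t_1}^{t_*}\omega\,dt\le p^{-1}\log(N/\kappa)+C.$$
With (22), this bounds $\int_0^{t_*}\omega\,dt$ by a multiple of $\log N$ that is independent of $N$. Since $\omega\ge\varepsilon$, the time $t_*$ is finite, and so $m(t_*)=1-\gamma_0$. Step 1 and (24) give $\Omega\le C\omega$, which proves (6).

At time $t_*$, (15), (23) and (24) give
$$\int|L+z-z_*|\,d\nu_{t_*}\le\gamma_0z_*+C\delta.$$
In the axial case, the left side is $W_1(\nu_{t_*},\pi_\infty)$. In the radial case, project radially onto the sphere and use $|\sqrt z-\sqrt{z_*}|\le|z-z_*|/\sqrt{z_*}$. In both cases, $W_1(\nu_{t_*},\pi_\infty)\le\gamma_0R_*+C\delta\le\gamma$. ∎

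## D Proof of Theorem 4

Constants here depend only on $u,d,\eta,C_1$. Note that $t_*\le C_1N\log N$.

Let $x_i(t)=\Phi_t(\theta_0^{(i)})$. These points are i.i.d. with law $\nu_t$. Let $\bar\mu_t$ be their empirical measure, and let $\Xi_k^i=\sqrt{2\varepsilon h/\beta}\sum_{l<k}\xi_l^{(i)}$ be the accumulated noise. Put $s=N^{-A'}$, where $A'\ge2$ is chosen below.

If $A$ is large in terms of $A'$ and $d$, then $h,\beta^{-1}\le s$, and for large $N$ the following hold together with probability at least $1-1/N$:

1. $|v_{\bar\mu_t}(x)-v_{\nu_t}(x)|\le s$ and $\int|y|\,d\bar\mu_t\le\Omega(t)$, for all $t\le t_*$ and $|x|\le C_1$;
2. $W_1(\bar\mu_{t_*},\nu_{t_*})\le s$;
3. $|\Xi_k^i|\le s$ for all $i$ and all $kh\le t_*$.

For item 1, the summands are bounded and Lipschitz in $(t,x)$, so Hoeffding's inequality on a net of polynomial size applies. For item 2, apply Hoeffding's inequality to the masses of cubes of side $cs$. For item 3, the Gaussian maximal inequality bounds the failure probability by $2dM\exp(-cs^2\beta/\log N)$, and $M\le e^N$. We work on this event.

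Put $\delta_k^i=\theta_k^{(i)}-x_i(kh)$. Let $\bar\delta_k$ be its average over $i$, and set $D_k=\max_{l\le k}\max_i|\delta_l^i|$ and $\Omega_k=\Omega(kh)$. Suppose $D_k\le\varepsilon$. Write
$$v_\mu(x)=-K(x)H\int y\,d\mu+\int\mathsf r(x,y)\,\mu(dy),$$
where $\mathsf r(x,y)=K(x)Hy-K(x-y)\nabla u(y)-\varepsilon\nabla K(x-y)$. Assumption 1 gives $|\nabla_y\mathsf r|\le C(|y|+\varepsilon)$. Also, by (1), $\|\nabla v_{\mu_k}\|_\infty\le C\Omega_k$. Hence
$$v_{\mu_k}(\theta_k^{(i)})-v_{\bar\mu_{kh}}(x_i)=-K(x_i)H\bar\delta_k+O(\Omega_kD_k).$$
The sampling error, the Langevin drift and the Euler truncation error each contribute $O(hs)$ per step. Thus
$$\delta_{k+1}^i-\delta_k^i=-hK(x_i)H\bar\delta_k+h\,O(\Omega_kD_k+s)+\Xi_{k+1}^i-\Xi_k^i.\tag{28}$$

Only the first term on the right has a coefficient of order one, and it involves only $\bar\delta_k$, which contracts. Indeed, the average of $K(x_i)$ is $1+O(\Omega_k)$. Averaging (28) and writing $y_k=\bar\delta_k-M^{-1}\sum_i\Xi_k^i$ gives
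$$y_{k+1}=(I-hH)y_k+h\,O(\Omega_kD_k+s),\qquad y_0=0.$$
Since $\|I-hH\|\le1-ch$, we get
$$\sum_{l\le k}h|\bar\delta_l|\le C\sum_{l\le k}h(\Omega_lD_l+s).$$
Summing (28) now yields
$$D_{k+1}\le Cs(1+t_*)+C\sum_{l\le k}h\Omega_lD_l.$$
The function $\Omega$ is Lipschitz, so (6) gives $\sum_lh\Omega_l\le C_1\log N+1$. By the discrete Gronwall lemma, $D_{k+1}\le sN^C$, with $C$ independent of $A'$. Taking $A'\ge C+2$ keeps $D_{k+1}\le\varepsilon$ and closes the induction.

At $k=\lfloor t_*/h\rfloor$ we conclude that
$$W_1(\mu_k,\nu_{t_*})\le D_k+Ch+s\le3/N.\qquad∎$$

**Minibatch gradients.** Add the accumulated gradient error of particle $i$ to $\Xi_k^i$, stopped when $D_k$ first exceeds $\varepsilon$. This error is a martingale with increments $O(h)$. By Azuma's inequality, it exceeds $s/2$ for some $i$ and $k$ with probability at most $2dM\exp(-cs^2/(ht_*))$. So item 3 still holds for large $A$, and the rest of the proof is unchanged. This proves Remark 3 *ii)*.

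## E Comparison with Related Work

**Convergence theory for SPOS.** The convex-case bounds of Zhang et al. (2020) require $\beta$ to be small, and their nonconvex analysis assumes the particle error at equilibrium. Priser et al. (2024) identify the long-time limit of noisy SVGD as $M\to\infty$. Banerjee and Kim (2026) remove the weak-interaction condition and obtain convergence at the log-Sobolev rate of the target. For the targets of Theorem 5, that rate is exponentially small in $N$. Theorem 1 shows that an exponential time is unavoidable for $1\le\beta\le c_0N$. Theorem 5 shows that it can be avoided for larger $\beta$.

**Multimodal targets.** Wenliang and Kanagawa (2020) show that the Stein velocity nearly vanishes at a distribution that is in equilibrium inside each mode. This is consistent with Theorem 5, since our trajectory keeps a stream between the wells until the transfer is nearly complete.

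Known ways around barriers change the algorithm. They include annealing (D'Angelo and Fortuin, 2021), annealed importance sampling (Agarwal et al., 2026), birth–death moves (Lu et al., 2019), and kernels built from the spectrum of the target's generator (Chewi et al., 2020). Serré et al. (2024) apply SVGD to global optimization. Theorem 5 keeps the original update and the RBF kernel, and it gives a finite-particle bound polynomial in the inverse temperature.

**Techniques.** The expansion of a wide Gaussian kernel into polynomial modes is the flat limit of Driscoll and Fornberg (2002). Polynomial features in SVGD were studied by Liu and Wang (2018). The coordinate $\zeta$ uses the fact that quadratic vector fields generate Möbius maps, which Marvel et al. (2009) exploit for coupled oscillators. In Theorem 2, the bulk acts like the Gaussian flooding potential of Grubmüller (1995). The new ingredients are the cancellation of the barriers in (26), the time-independent distortion bound that follows from (27), and the use of (6) to follow the mean-field flow for polynomial time with polynomially many particles.
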